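\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dv}{\operatorname{div}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Uniform Convergence of Fuzzy Mode-Seeking on Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fuzzy mode-seeking algorithm of Bonis and Oudot computes memberships as the probabilities for a random walk on the data to reach the different cluster cores. For $n$ points in $\RR^d$ and a window size $h$, these memberships are known to converge uniformly on compact sets when $nh^{d+2}/\log n\to\infty$. For $d\ge2$, we show that $nh^d\to\infty$ is enough, and that this condition is optimal. We also prove uniform convergence on graphs of bounded average degree: the Delaunay graph, and the $k$-nearest neighbor graph for any fixed $k\ge k_0(d)$. The density only has to be continuous, its support may be unbounded, and its estimator may converge arbitrarily slowly. These results follow from an invariance principle: on all these graphs, the trajectory of the walk converges to a diffusion process, conditionally on the data and locally uniformly in the starting point.
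\end{abstract}

\section{Introduction}

Many clustering methods begin by building a neighborhood graph on the data, and their cost is governed by the number of edges of this graph. Practitioners therefore keep few neighbors per point, whereas consistency theorems usually require a number of neighbors that grows with the sample size. We study this gap for a fuzzy clustering method of the mode-seeking family.

In mode-seeking, the data are a sample from a density $f$, and each significant local maximum of $f$ gives a cluster. Bonis and Oudot~\cite{BO} surround each of these maxima with a \emph{cluster core}, computed with ToMATo~\cite{Tomato}, and let a random walk on the graph decide how much a point belongs to each cluster. Their main theorem states that the resulting hitting probabilities converge, uniformly on compact sets, to those of the diffusion
\begin{equation}\label{eq:sde}
dY_t=\frac1\beta\nabla\log f(Y_t)\,dt+dB_t .
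\end{equation}
It requires $nh^{d+2}/\log n\to\infty$, hence more than $n^{2/(d+2)}$ neighbors per point. It also requires a $C^1$ density and an estimation error $o(h^2)$. These conditions come from the proof, which follows Ting et al.~\cite{Ting} in matching the drift of a single step of the walk with that of \eqref{eq:sde}. On a sparse graph, the drift of a single step is dominated by sampling noise.

The same linear system has since been studied in other contexts. Sule et al.~\cite{Sule} estimate the error of committor functions, again through pointwise consistency. For semi-supervised learning on a bounded domain, Calder et al.~\cite{CST} prove uniform error bounds when $nh^{d+2}\gg\log n$ and mean square convergence when $nh^d\gg\log n$. Their Remark~2.8 points to the lack of a central limit theorem for the walk between these two regimes. Variational and spectral limits of nearest neighbor graphs are known when $k$ grows at least logarithmically~\cite{GT,CGT}.

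Below the connectivity threshold, the closest work is that of Armstrong and Venkatraman~\cite{AV1,AV2}, who obtain optimal rates, including pointwise ones, on the percolation cluster of a Poisson process of constant intensity. Faggionato~\cite{Fag} and Rousselle~\cite{Rou} treat other graphs on stationary point processes, including the Delaunay graph. These results do not apply to mode-seeking, because a constant density has no modes. Bou-Rabee and Gwynne~\cite{BG} dispense with stationarity by using special conductances for which linear functions are harmonic.

We prove the conclusion of the theorem of~\cite{BO}, in the same uniform norm, as soon as the average degree tends to infinity. For kernel graphs this cannot be improved. For Delaunay and nearest neighbor graphs the average degree may even stay bounded. In that case the microscopic disorder does change the conductivity of the graph. However, these graphs are invariant under scaling, so the conductivity is changed by the same factor at every density level, and hitting probabilities do not see this factor. In all cases we prove convergence of the whole trajectory, from every starting point.

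The proof adapts several classical ideas. We coarse-grain the graph as is done on percolation clusters~\cite{AD,AV1}. We identify the limit using oscillating test functions~\cite{MT}, built from the resolvent corrector of Kipnis and Varadhan~\cite{KV} and transferred to the sample by local Poisson approximation~\cite{PY}. Uniform convergence comes from De Giorgi's iteration under moment bounds, in the spirit of~\cite{ADS}, and from relaxed limits~\cite{BP}.

\section{The Algorithm}

Let $\XX_n=\{X_1,\dots,X_n\}\subset\RR^d$. The neighborhood graph $G$ is given by symmetric conductances $c_{xy}$, $x\ne y$, of one of three types.
\begin{itemize}
\item[(Ker)] $c_{xy}=\kappa(|x-y|/h)$, where $\kappa:[0,\infty)\to[0,1]$ is non-increasing, vanishes on $(1,\infty)$, and satisfies $\kappa(r_0)\ge1/2$ for some $r_0>0$.
\item[(NN)] $c_{xy}=1$ if one of $x,y$ is among the $k$ nearest neighbors of the other, and $c_{xy}=0$ otherwise. We put $h=(k/n)^{1/d}$.
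\item[(Del)] $c_{xy}=1$ if $x$ and $y$ lie on the boundary of a ball with no data point in its interior, and $c_{xy}=0$ otherwise. We put $h=n^{-1/d}$.
\end{itemize}
Let $\bar G$ consist of the edges with $c_{xy}\ge1/2$. The other inputs are a density estimator $\hat f:\XX_n\to(0,\infty)$, a prominence threshold $\tau>0$ and a continuous function $g:(0,\infty)\to(0,\infty)$.
\begin{enumerate}
\item Discard the components of $\bar G$ with fewer than $\sqrt n$ vertices. Let $V_n$ be the set of retained points.
\item For $x\in V_n$ and $t>0$, let $\cc_n(x,t)$ be the component of $x$ in the subgraph of $\bar G$ spanned by $\{\hat f>e^{-t}\hat f(x)\}$. Call $x$ a \emph{peak} if it maximizes $\hat f$ on $\cc_n(x,\tau)$, ties being broken by index. Its core is $\cc_n(x,\tau/2)$. Distinct peaks have disjoint cores.
\item Run the random walk on $V_n$ with transition probabilities proportional to $w_{xy}=g(\hat f(y))\,c_{xy}$, started at the point of $V_n$ closest to $x\in\RR^d$. The membership of $x$ in a cluster is the probability that the first core visited is the core of this cluster.
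\end{enumerate}
Steps 2 and 3 follow~\cite{BO}, with a general function $g$ and with $\bar G$ defined from $c$ rather than $w$. Step 1 is needed because a sparse graph has many tiny components, each of which would be declared a cluster. If $nh^d/\log n\to\infty$, then by Lemma~\ref{lem:geo} it removes no point from a given compact subset of $\{f>0\}$ with high probability, and our proofs also apply with this step omitted. It does nothing in case (Del).

\section{Parameters selection}

\subsection{Density estimator, window size and kernel}

Let $\Omega=\{f>0\}$. We assume the following throughout.
\begin{itemize}
\item[(H1)] $d\ge2$, and the $X_i$ are i.i.d.\ with a continuous density $f$ that tends to $0$ at infinity.
\item[(H2)] For every compact $U\subset\Omega$, $\max_{\XX_n\cap U}|\hat f-f|\to0$ in probability.
\item[(H3)] $h\to0$. Moreover $nh^d\to\infty$ in case (Ker), and $k=k(n)\ge k_0(d)$ in case (NN).
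\end{itemize}
The constant $k_0(d)$ comes from Lemma~\ref{lem:geo}. The estimator may depend on the data in any way. The kernel has compact support, as is also used in the proof in~\cite{BO}.

\subsection{Temperature parameter}

Put
\[
a=f^\alpha g(f)^2,\qquad
\alpha=\begin{cases}2&\text{in case (Ker)},\\ 1-2/d&\text{in cases (NN) and (Del)}.\end{cases}
\]
The limit of the walk will be the diffusion $Y$ on $\Omega$ with generator $\LL=\frac1{2a}\nabla\cdot(a\nabla)$. When $f$ is $C^1$ and $a=f^{2/\beta}$, this is the solution of \eqref{eq:sde}. The temperature $\beta$ is therefore obtained with
\[
g(t)=t^{1/\beta-\alpha/2}.
\]
The weight printed in~\cite{BO} is $g(t)=1+\frac{1-\beta}{\beta}t$. Our results cover it whenever it is positive, and show that it produces the drift $\nabla\log(fg(f))$. For $\beta\ne1$, it should be replaced by $t^{(1-\beta)/\beta}$ in order to obtain \eqref{eq:sde}.

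\section{Convergence guarantees}

For $x\in\Omega$ and $t>0$, let $O(x,t)$ and $C(x,t)$ be the components of $x$ in $\{f>e^{-t}f(x)\}$ and in $\{f\ge e^{-t}f(x)\}$. Call $v\in\Omega$ a peak of $f$ if it maximizes $f$ on $O(v,\tau)$.
\begin{itemize}
\item[(H4)] $f$ has finitely many peaks $v_1,\dots,v_K$, and $v_i$ is the only maximizer of $f$ on $C(v_i,\tau)$.
\end{itemize}
This excludes ties and prominences equal to $\tau$, which would make the cores ambiguous. Put $\tilde\cc_i=C(v_i,\tau/2)$ and $O_i=O(v_i,\tau/2)$. The $\tilde\cc_i$ are disjoint compact sets. Let $T$ and $T^\circ$ be the entrance times of $Y$ in $\bigcup\tilde\cc_i$ and $\bigcup O_i$, and let $\tilde\mu_i(x)=\PP_x(T<\infty,\ Y_T\in\tilde\cc_i)$.
\begin{itemize}
\item[(H5)] $\PP_x(T=T^\circ<\infty)=1$ for every $x\in\Omega$.
\end{itemize}
Both parts of (H5) are also used in~\cite{BO}. The equality $T=T^\circ$ holds if $O_i$ is a Lipschitz domain with closure $\tilde\cc_i$, for instance if $f$ is $C^1$ and has no critical point in $\tilde\cc_i$ at the level $e^{-\tau/2}f(v_i)$. Finiteness holds if $Y$ does not explode and $\int_\Omega a<\infty$, since $Y$ is then recurrent on each component of $\Omega$. This integral is finite when $a=f^{2/\beta}$ and $\beta\le2$.

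Let $\cc_i$ be the computed core whose peak is closest to $v_i$, and let $\mu_i$ be the corresponding membership.

\begin{theorem}\label{thm:main}
Assume (H1)--(H5). For each of the three graphs, any compact set $U\subset\Omega$, any $\epsilon>0$ and any $i\le K$,
\[
\lim_{n\to\infty}\PP\Big(\sup_{x\in U}|\mu_i(x)-\tilde\mu_i(x)|\ge\epsilon\Big)=0 .
\]
\end{theorem}

In particular, spurious cores in the tails of $f$ receive a vanishing total membership on $U$. To describe trajectories, let $M^{x,n}$ be the walk of step 3 run in continuous time, with jump rate
\begin{equation}\label{eq:rates}
\frac{\lambda}{nh^{d+2}}\,\frac{\hat f(y)^{1-\alpha}}{g(\hat f(y))}\,w_{yy'}\qquad\text{from $y$ to $y'$}.
\end{equation}

\begin{theorem}\label{thm:paths}
Assume (H1)--(H3), that $Y$ does not explode, and in case (NN) that $k$ is constant or tends to infinity. There is a constant $\lambda>0$, independent of $f$ and $g$, such that for any compact set $U\subset\Omega$ and any bounded continuous function $\Gamma$ on the Skorokhod space $D([0,\infty),\RR^d)$,
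\[
\sup_{x\in U}\big|\EE[\Gamma(M^{x,n})\mid\XX_n,\hat f]-\EE_x[\Gamma(Y)]\big|\to0\quad\text{in probability}.
\]
\end{theorem}

Finally, the condition on the window size cannot be weakened.

\begin{proposition}\label{prop:sharp}
In case (Ker), assume (H1) and (H4), and suppose that $nh^d\le B$ along a subsequence. There is a closed ball $U\subset\Omega\setminus\bigcup\tilde\cc_i$ such that, with probability tending to $1$ along this subsequence, all components of $G$ with a vertex in $U$ have diameter $O(n^{-1/d}\log n)$. If $f$ is replaced by $s^{-d}f(\cdot/s)$ with $s$ large enough, then $V_n=\emptyset$ with probability tending to $1$ along the subsequence.
\end{proposition}

\section{Proofs}

By passing to subsequences, we may assume in case (NN) that $k$ is constant or tends to infinity. Constants $c,C$ never depend on $n$.

\subsection{Background on diffusion processes}

The process $Y$ is the diffusion associated with the closure of the form $\frac12\int a|\nabla u|^2$, $u\in C_c^\infty(\Omega)$, in $L^2(a\,dx)$. We use the following standard facts~\cite{Stroock}, \cite[Chapter 8]{GilT}.

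Let $D$ be a smooth bounded open set with $\bar D\subset\Omega$. When killed on leaving $D$, the process $Y$ is a continuous Feller process on the one-point compactification of $D$. For $F\in C_0(D)$, its resolvent $u=(1-\LL)^{-1}F$ belongs to $C_0(D)$ and is the weak solution in $H_0^1(D)$ of $u-\LL u=F$.

A bounded function $u\in H^1_{\rm loc}$ with $\LL u\ge-1$ weakly satisfies
\begin{equation}\label{eq:usc}
u(x)=\operatorname*{ess\,lim\,sup}_{y\to x}u(y)\quad\text{for a.e. }x .
\end{equation}
Indeed, apply the local maximum principle \cite[Theorem 8.17]{GilT} to $u-u(x)$ at a Lebesgue point $x$.

\begin{proposition}[Theorems 1.6.1 and 4.2.11 in \cite{EK}]\label{prop:EK}
Consider Markov chains on finite sets $V_n\subset\RR^d$, with generators $\LL_n$. For $F\in C_c(D)$ with $0\le F\le1$, let $u_n$ solve $u_n-\LL_nu_n=F$ on $V_n\cap D$, with $u_n=0$ outside $D$. Suppose that $\max_{V_n\cap D}|u_n-(1-\LL)^{-1}F|\to0$ for every such $F$. Then the chains started at $x_n\to x\in D$ and killed on leaving $D$ converge weakly to the killed process $Y$ started at $x$.
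\end{proposition}

\subsection{Geometry of the graph}

Call an open cube $Q$ \emph{admissible} if its center and side are rational, its closed concentric double $2Q$ lies in $\Omega$, and $f\le2f_0$ on $2Q$, where $f_0=\min_{2Q}f$. Fix such a cube.

Tile $\RR^d$ with half-open cubes of side $\ell$, called \emph{cells}. We index them by $\mathbb Z^d$ with the supremum distance, and call two cells adjacent if their closures meet. We identify a set of cells with its union, and an edge with its segment. Let $\ZZ$ be the set of cells meeting $Q$, and let $N=nf_0\ell^d$. We take for $\ell$ the constant multiple of $h$ given by
\[
\text{(Ker)}\ \ \ell=\frac{r_0h}{2\sqrt d},\qquad
\text{(NN)}\ \ N=\frac{k}{4(4\sqrt d+2)^d},\qquad
\text{(Del)}\ \ N=N_0,
\]
where $N_0$ is the constant of Lemma~\ref{lem:geo}.

A cell contained in $2Q$ is \emph{regular} if it contains between $N/2$ and $4N$ data points. Cells not contained in $2Q$ are declared regular. A cell is \emph{good} if all cells within distance $R$ of it are regular, and \emph{bad} otherwise. We can choose $R_0$ and $R=\lceil10(R_0+d)\rceil$, depending only on $d$ and $r_0$, so that the following holds for large $n$ and every good cell $z\subset\frac32Q$.
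\begin{itemize}
\item[(G1)] Every edge meeting the closure of $z$ has length at most $R_0\ell$.
\item[(G2)] Let $x,y$ be data points in equal or adjacent cells within distance $R_0+2$ of $z$. In cases (Ker) and (NN) they are neighbors in $\bar G$. In case (Del) they are joined by a path in the closed ball with diameter $[x,y]$.
\end{itemize}
In case (Ker) both are clear. In the other cases, every edge lies in a closed ball with at most $k$ data points in its interior, where $k=0$ for (Del). If the edge is longer than $R_0\ell$, each of its points lies in a sub-ball of radius $R_0\ell/2$. For $R_0$ large, such a ball has more than $k$ interior points if its cells are regular, which proves (G1). Property (G2) holds in case (NN) because a ball of radius $2\sqrt d\,\ell$ meets at most $(4\sqrt d+2)^d$ cells. In case (Del), follow the Voronoi regions met by $[x,y]$, as in~\cite{DFS}: the site closest to $p\in[x,y]$ is within $\min(|p-x|,|p-y|)$ of $p$.

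There are finitely many bad cells, so the good cells have a unique infinite component $\II$. The components of its complement are called \emph{holes}. For a hole $H$, let $\partial H\subset\II$ be the set of cells outside $H$ and adjacent to it. Put $W=1$ on $\II$, and
\[
W=N+\operatorname{diam}H+\#(\XX_n\cap H)\quad\text{on a hole }H,
\]
the diameter being counted in cells. Let $\mathcal G_n$ be the event that $W\le\ell^{-1/4}$ on $\ZZ$.

\begin{lemma}\label{lem:geo}
There is $N_0\ge1$, depending only on $d$ and $R$, such that for $N\ge N_0$ we have $\PP(z\in\II)\ge1/2$ and
\begin{equation}\label{eq:W}
\EE\big[W(z)^s\,1_{z\notin\II}\big]\le C_se^{-cN}\qquad(s\ge0).
\end{equation}
In particular $\PP(\mathcal G_n)\to1$. On $\mathcal G_n$, for large $n$:
\begin{itemize}
\item[(P1)] The edges meeting a cell $z\in\ZZ$ have length at most $CW(z)\ell$, and have at most $CNW(z)^d$ endpoints in total. The cell contains at most $4NW(z)$ data points.
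\item[(P2)] All data points in cells of $\II\cap\ZZ$ are retained. A discarded component meeting $\ZZ$ lies in a single hole. If a hole $H$ meets $\ZZ$, the data points in $\partial H$ are retained, and any two retained points of $H\cup\partial H$ are joined in $\bar G$ by a path of at most $CW^d$ edges, staying within $R+1$ cells of $H$.
\item[(P3)] Every point of $Q$ is within $C\ell^{3/4}$ of $V_n$. Any $x,y\in V_n\cap Q$ are joined in $\bar G$ within distance $C\ell^{3/4}$ of $[x,y]$.
\end{itemize}
\end{lemma}

We define $k_0(d)$ by the requirement $N\ge N_0$.

\begin{proof}
If $j$ given cells are irregular, then at least half of them have too few points, or at least half have too many. Chernoff's inequality, applied to the number of points in the union of those cells, bounds the probability of this by $2^je^{-jN/16}$.

A hole $H$ and its complement are both connected, and triangles generate the cycle space of the adjacency graph of cells. By \cite[Lemma 2]{Timar}, it follows that $\partial H$ is connected, and so is the set of cells of $H$ adjacent to $\II$. The latter cells are bad and form a set with the same diameter as $H$. Hence, if $z\in H$ and $\operatorname{diam}H=m-1$, a self-avoiding path of $m$ bad cells starts within distance $m$ of $z$. There are at least $m(4R+1)^{-d}$ distinct irregular cells within distance $R$ of this path. The path and these cells can be chosen in at most $C(d,R)^m$ ways, so the event has probability at most $e^{-cNm}$ when $N_0$ is large. Since $f$ is bounded, the number of data points within $m$ cells of $z$ has $L^s$ norm at most $C_sNm^d$. The Cauchy--Schwarz inequality and summation over $m$ give \eqref{eq:W}.

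An edge meeting a hole $H$ either lies in $H$ or meets the closure of a cell of $\partial H$. Together with (G1), this gives (P1).

Join two cells of $\II\cap\ZZ$ by a straight path of cells, and replace each passage through a hole $H$ by a path in $\partial H$. By (G2), this shows that the data points in $\II\cap\ZZ$, and those in $\partial H$ for holes meeting $\ZZ$, all lie in one component of $\bar G$. Every cell of $\ZZ$ is within $C\ell^{-1/4}$ cells of $\II\cap\ZZ$. This component therefore has at least $cN\ell^{-3d/4}\ge cn^{3/4}$ vertices, and it is retained.

Now consider a point $x\in H$. If its component lies in $H$, it has at most $\ell^{-1/4}<\sqrt n$ vertices and is discarded. Otherwise a path of at most $W$ edges in $H$ leads from $x$ to an edge that leaves $H$. By (G1) and (G2), this path can be continued to $\partial H$, and then along $\partial H$, which has at most $CW^d$ cells. This proves (P2). The same paths prove (P3).
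\end{proof}

\subsection{Coarse-graining}

It is convenient to keep the discarded points as vertices, with only their edges in $\bar G$. They are then disconnected from $V_n$. For a function $u$ and antisymmetric edge fields $\Theta,\Theta'$, put $\dd u(x,y)=u(y)-u(x)$ and
\[
\langle\Theta,\Theta'\rangle=\frac1{n^2h^{d+2}}\sum_{\{x,y\}}c_{xy}\Theta\Theta',\qquad
\dv\Theta(x)=\frac1{nh^{d+2}}\sum_yc_{xy}\Theta(x,y).
\]
The two prefactors are constant multiples of $\ell^{d-2}/N^2$ and $1/(N\ell^2)$, and $\langle\dd u,\Theta\rangle=-\frac1n\sum_xu\dv\Theta$. The generator of \eqref{eq:rates} is
\[
\LL_nu=\frac\lambda\nu\dv(\gamma\,\dd u),\qquad \gamma(x,y)=g(\hat f(x))g(\hat f(y)),\quad \nu=\hat f^{\alpha-1}g(\hat f)^2 .
\]
We write $\|\Theta\|^2=\langle\Theta,\Theta\rangle$. The norm $\|\cdot\|_p$ gives mass $1/n$ to each data point, or mass $\ell^d$ to each cell of $\ZZ$, or refers to Lebesgue measure, according to its argument. Fix a smooth, radially non-increasing probability density $\theta$ supported in the unit ball, and let $\theta_r=r^{-d}\theta(\cdot/r)$. We shall use the identity
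\begin{equation}\label{eq:cacc}
(\dd(\eta v))^2=\dd v\,\dd(\eta^2v)+v(x)v(y)(\dd\eta)^2 .
\end{equation}

In this subsection we assume that, for a large exponent $s=s(d)$ and a constant $B$,
\begin{equation}\label{eq:B}
\|W\|_s\le B,\qquad |\hat f-f|\le f_0/2\ \text{ on }\XX_n\cap2Q .
\end{equation}
This implies $\mathcal G_n$ for large $n$. Let $u:V_n\to\RR$ be supported in a fixed compact subset $Q'$ of $Q$. For $z\in\II\cap\ZZ$, let $\bar u(z)$ be the mean of $u$ over the points of $z$. On a hole $H$ meeting $\ZZ$, let $\bar u$ be the mean of $u$ over one chosen cell of $\partial H$. Set $\bar u=0$ elsewhere. Let $Iu$ be the multilinear interpolation of $\bar u$ between cell centers. We extend $u$ to a discarded point $x\in z$ by $u(x)=\bar u(z)$. By (P2), $\dd u=0$ on the discarded components.

\begin{lemma}\label{lem:coarse}
Let $q=2d/(d-1)$. For large $n$ there is a function $E\ge0$ on $\ZZ$ such that:
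\begin{itemize}
\item[(a)] $\|\nabla Iu\|_{3/2}+\|E\|_{3/2}+\|\bar u\|_q+\|\ell E\|_q\le C\|\dd u\|$.
\item[(b)] $u-\theta_r*Iu$, as a function on $\XX_n$, satisfies $\|u-\theta_r*Iu\|_{4/3}\le Cr\|\dd u\|$ for $\ell\le r\le\frac12\operatorname{dist}(Q',\partial Q)$.
\item[(c)] If $z\in\ZZ$, $x\in V_n\cap z$ and $\LL_nu(x)\ge-1$, then $u(x)\le\bar u(z)+C\ell(E(z)+\ell)$.
\item[(d)] Suppose $u=\eta v$, where $\eta$ is Lipschitz and supported in $Q'$, both $\eta$ and $v$ take values in $[0,1]$, and $\LL_nv\ge-1$ on $V_n\cap Q$. Let $A$ be the total volume of the cells containing a retained point where $u\ne0$. Then
\[
\|\dd u\|^2\le C(1+\operatorname{Lip}\eta)^2A^{1-1/(2d)} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Define
\[
e(z)^2=\frac1{N^2\ell^2}\sum_{x\in z}\sum_yc_{xy}(\dd u)^2,\qquad
E(z)^2=W(z)^{d+4}\sum_{|z'-z|\le3RW(z)}e(z')^2 .
\]
Then $\|e\|_2\le C\|\dd u\|$. For fixed $z'$, the sum of $W(z)^{-d-1}$ over the $z$ with $|z'-z|\le3RW(z)$ is at most $C\sum_z(1+|z-z'|)^{-d-1}\le C$. Thus $\sum W^{-2d-5}E^2\le C\sum e^2$. By H\"older's inequality and \eqref{eq:B},
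\begin{equation}\label{eq:E}
\|E\|_p\le C\|\dd u\|\qquad\text{for }p=3/2\text{ and }p=2d/(d+1).
\end{equation}

Let $z\in\II\cap\ZZ$, and take two cells as in (G2). The mean of $|u(x)-u(y)|^2$, over $x$ in one and $y$ in the other, is at most $C\ell^2E(z)^2$. In case (Del) this holds because the connecting paths have boundedly many edges. Chaining a bounded number of these estimates gives
\begin{equation}\label{eq:osc1}
\frac1N\sum_{|z'-z|\le R_0+1}\ \sum_{y\in z'}|u(y)-\bar u(z)|^2\le C\ell^2E(z)^2 .
\end{equation}
If $z$ lies in a hole $H$, apply the Cauchy--Schwarz inequality along the paths of (P2). Since $N\le W(z)$, we get
\begin{equation}\label{eq:osc2}
|u(x)-\bar u(z)|\le C\ell E(z)/W(z)\qquad\text{for all data points }x\in H\cup\partial H .
\end{equation}

These two bounds give $|\bar u(z)-\bar u(z')|\le C\ell(E(z)+E(z'))$ for adjacent cells. For $p=2d/(d+1)$ we have $1/q=1/p-1/d$. Part (a) follows from \eqref{eq:E}, the Sobolev inequality on $\mathbb Z^d$, and $\|\ell E\|_q\le\|E\|_p$.

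They also give $\frac1N\sum_{x\in z}|u(x)-\bar u(z)|^{4/3}\le C(\ell E(z))^{4/3}$. Moreover, on the cell $z$,
\[
|\bar u(z)-\theta_r*Iu|\le C(\ell/r)^d\sum_{|m|\le r/\ell+2}|\bar u(z+m)-\bar u(z)| .
\]
By telescoping, the right side has $L^{3/2}$ norm at most $Cr\|E\|_{3/2}$. As $z$ contains at most $4NW(z)$ points, H\"older's inequality gives (b).

In a hole, (c) follows from \eqref{eq:osc2}. If $z\in\II$, then by (G2) the total jump rate at $x$ is at least $c\ell^{-2}$ and each transition probability is at most $C/N$. Hence
\[
u(x)-\bar u(z)\le C\ell^2+\frac CN\sum_{y:\,c_{xy}>0}|u(y)-\bar u(z)|,
\]
and (c) follows from (G1) and \eqref{eq:osc1}.

For (d), multiply \eqref{eq:cacc} by $c_{xy}\gamma/(n^2h^{d+2})$ and sum over the retained edges. The first term on the right gives $-\frac1{\lambda n}\sum\nu\eta^2v\,\LL_nv\le\frac Cn\#\{x\in V_n:u(x)\ne0\}$. The second involves only edges with an endpoint where $u\ne0$. By (P1), the total is at most $C(1+\operatorname{Lip}\eta)^2\ell^d\sum W^{2d+2}$, summed over the cells counted in $A$. H\"older's inequality concludes the proof.
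\end{proof}

\subsection{Approximate harmonic coordinates}

The flux of an edge field at scale $r$ is the vector field
\[
J_r[\Theta](p)=\frac1{n^2h^{d+2}}\sum_{\{x,y\}}c_{xy}\Theta(x,y)\,(y-x)\int_0^1\theta_r(x+t(y-x)-p)\,dt .
\]
Integrating along each edge gives, for Lipschitz $w$,
\begin{equation}\label{eq:flux}
\langle\dd(\theta_r*w),\Theta\rangle=\int\nabla w\cdot J_r[\Theta].
\end{equation}

\begin{proposition}\label{prop:coord}
There are constants $\sigma,\varrho>0$, independent of $f$ and $Q$, with the following properties. For $\zeta\in C_c(Q)$,
\begin{equation}\label{eq:lln}
\frac1n\sum_{x\in V_n}\zeta(x)\to\varrho\int\zeta f\quad\text{in probability}.
\end{equation}
For $\xi\in C_c(Q,\RR^d)$ and $\epsilon>0$, there are constants $L,M\ge1$ and random maps $\psi_n:\XX_n\to\RR^d$ with $|\psi_n(x)-x|\le M\ell$ such that the field $\Theta_n=\frac12(\xi(x)+\xi(y))\cdot\dd\psi_n$ satisfies
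\begin{equation}\label{eq:coord}
\begin{gathered}
L\ell\,\|\dv\Theta_n\|_4\le\epsilon,\qquad
\|J_{L\ell}[\Theta_n]-\sigma f^\alpha\xi\|_4\le\epsilon,\\
\|\Theta_n\|^2\le\sigma\int f^\alpha|\xi|^2+\epsilon,
\end{gathered}
\end{equation}
with probability at least $1-\epsilon$ for all large $n$.
\end{proposition}

Note that $\dv\Theta_n$ only has to be small compared with $1/(L\ell)$. This is much weaker than pointwise consistency of the graph Laplacian.

\begin{proof}
We study the three local quantities
\begin{equation}\label{eq:three}
\ell\dv\Theta_n(X_1),\qquad J_{L\ell}[\Theta_n](p),\qquad \frac1{2nh^{d+2}}\sum_yc_{X_1y}\Theta_n(X_1,y)^2 .
\end{equation}
The average of the third over the data points is $\|\Theta_n\|^2$. We set all three to zero outside $\mathcal G_n$. For fixed $L$ and $M$, (P1) and \eqref{eq:W} show that all their moments are bounded, uniformly in $n$ and $p$. Convergence in law therefore implies convergence of moments.

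\medskip\noindent\emph{Step 1: the case $N\to\infty$.}
Take $\psi_n(x)=x$ and $L=1$. By \eqref{eq:W}, the probability that a hole lies within a bounded number of cells of $p$, or of $X_1$, tends to $0$. So we may ignore discarded points and edges longer than $R_0\ell$, and \eqref{eq:lln} holds with $\varrho=1$.

By Chebyshev's inequality, $(nh^d)^{-1}\sum_x\delta_{(x-p)/h}$ converges vaguely in probability to $f(p)$ times Lebesgue measure. The same holds given $X_1=p$. In case (Ker), $\kappa$ is continuous almost everywhere, so the quantities \eqref{eq:three} at the location $p$ converge in probability to
\[
0,\qquad\sigma f(p)^\alpha\xi(p),\qquad\sigma f(p)^\alpha|\xi(p)|^2,\qquad\text{where }\sigma=\tfrac12\int\kappa(|y|)y_1^2\,dy .
\]
In case (NN), the vague convergence shows that the $k$-th neighbor distances of the points within $O(h)$ of $p$ are uniformly $(1+o_\PP(1))h(\omega_df(p))^{-1/d}$, where $\omega_d$ is the volume of the unit ball. We get the same limits, with $\kappa=1_{[0,\omega_d^{-1/d}]}$ and $\alpha=2-(d+2)/d$. Markov's inequality and the law of large numbers give \eqref{eq:coord}.

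\medskip\noindent\emph{Step 2: a corrector for the Poisson process.}
From now on $N$ is constant, and we are in case (NN) or (Del). Build the same type of graph on a Poisson process $\mathcal P$ of unit intensity. Let $\EE^0$ denote the Palm expectation, under which a point is added at the origin. For a function $\chi$ of the configuration and $x\in\mathcal P$, write $\chi_x=\chi(\mathcal P-x)$.

With probability at least $1-Ce^{-cr^d}$, every ball of radius $r$ in $\bar B(0,3r)$ has more than $k$ interior points. As in the proof of (G1), the edges meeting $B(0,r)$ are then shorter than $2r$ and are determined by the points in $\bar B(0,3r)$. We call this property \emph{locality}. It implies that
\[
\Lambda=1+\deg(0)+\max_{y\sim0}|y|
\]
belongs to the space $\mathcal A$ of Palm variables with finite moments of all orders.

Put $\Delta\chi=\sum_{y\sim0}(\chi_y-\chi_0)$, $b=\sum_{y\sim0}y$, and $[\Theta,\Theta']=\frac12\EE^0\sum_{y\sim0}\Theta\Theta'$, with $[\Theta]^2=[\Theta,\Theta]$. The mass transport principle gives $\EE^0\sum_{y\sim0}|\chi_y|^s=\EE^0[\deg(0)|\chi|^s]$, whence $\|\Delta\chi\|_s\le C_s\|\chi\|_{4s}$. It also gives summation by parts for $[\cdot,\cdot]$.

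For $L\ge1$ there is $\phi=\phi^L\in\mathcal A^d$ with
\begin{equation}\label{eq:res}
b+\Delta\phi=L^{-2}\phi .
\end{equation}
To see this, delete the edges at vertices of degree above $m$. The resulting Laplacian $\Delta_m$ is a bounded symmetric Markov generator, so $\|(L^{-2}-\Delta_m)^{-1}b\|_s\le L^2\|b\|_s$. Since $\Delta_m\chi\to\Delta\chi$ in $L^2$ for $\chi\in\mathcal A$, any weak limit solves \eqref{eq:res}. In weak form, for each coordinate $j$,
\begin{equation}\label{eq:weak}
L^{-2}\EE^0[\phi_j\chi]+[y_j+\dd\phi_j,\dd\chi]=0\qquad(\chi\in\mathcal A).
\end{equation}

Thus $\phi_j$ minimizes $L^{-2}\EE^0\chi^2+[y_j+\dd\chi]^2$. As $L\to\infty$, the minimum decreases to $\sigma_*=\inf_\chi[y_j+\dd\chi]^2$. Hence $\|\phi\|_2=o(L)$, and $y_j+\dd\phi_j$ converges in norm to the projection $\Phi_j$ of $y_j$ on the orthogonal complement of $\dd\mathcal A$. By rotation invariance, $[\Phi_i,y_j]=[\Phi_i,\Phi_j]=\sigma_*\delta_{ij}$.

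Now take $\chi=\phi_j^{s-1}$ in \eqref{eq:weak}, with $s$ even. On the edge $(0,y)$ we have $\dd\chi=t\,\dd\phi_j$ with $0\le t\le s(\phi_{j,0}^{s-2}+\phi_{j,y}^{s-2})$. Also $(y_j+\dd\phi_j)\dd\phi_j\ge-y_j^2/4$. It follows that $L^{-2}\EE^0\phi_j^s\le C_s\EE^0[\Lambda^3\phi_j^{s-2}]$, so $\|\phi\|_s\le C_sL$. By interpolation $\|\phi\|_4=o(L)$, that is,
\begin{equation}\label{eq:smalldiv}
L\,\|b+\Delta\phi^L\|_4\to0 .
\end{equation}

\medskip\noindent\emph{Step 3: the flux of the corrector.}
For the stationary process, $\chi\in\mathcal A^d$ and $r\ge1$, let
\[
\mathcal J_r[\chi]=\sum_{\{x,y\}:\,x\sim y}(y-x)\otimes(y-x+\chi_y-\chi_x)\int_0^1\theta_r(x+t(y-x))\,dt .
\]
We claim that, as $L\to\infty$ with $r/L$ in a compact subset of $(0,\infty)$,
\begin{equation}\label{eq:J}
\mathcal J_r[\phi^L]\to\sigma_*I_d\quad\text{in }L^4 .
\end{equation}
By Campbell's formula, replacing $y-x+\dd\phi^L$ by $\Phi$ changes $\mathcal J_r$ by $o(1)$ in $L^1$, uniformly in $r$. After this replacement, $\mathcal J_r$ is the integral of $\theta_r$ against a stationary ergodic matrix-valued random measure with locally integrable variation and intensity $\sigma_*I_d$. The mean ergodic theorem \cite[Chapter 12]{DVJ} gives \eqref{eq:J} in $L^1$. It remains to prove a bound in $L^8$.

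Let $S_r[\chi]=r^{-d}\sum_{x\in\mathcal P}(1+|x|/r)^{-d-1}|\chi_x|$. In a unit cube containing $m$ points, $(\sum|\chi_x|)^s\le m^{s-1}\sum|\chi_x|^s$. Campbell's formula and Minkowski's inequality then give $\|S_r[\chi]\|_s\le C_s\|\chi\|_{2s}$. An endpoint $x$ of an edge meeting $B(0,3r)$ satisfies $1+|x|/r\le5\Lambda_x$. In particular,
\begin{equation}\label{eq:Jcont}
|\mathcal J_r[\chi]-\mathcal J_r[\chi']|\le CS_r\big[\Lambda^{d+3}|\chi-\chi'|\big].
\end{equation}

We now split $\mathcal J_r[\phi]$ into two parts. A contributing edge that is not contained in $B(0,2r)$ has $\Lambda\ge r$ at both ends. These edges contribute at most $CS_r[\Lambda^{d+4}(1+|\phi|/r)]$.

The other edges contribute at most $Cr^{-d}\sum(|y-x|^2+|y-x+\dd\phi|^2)$, summed over the edges in $B(0,2r)$. Apply \eqref{eq:cacc} with $v(x)=x_j+\phi_{j,x}$ and a $1/r$-Lipschitz function $\eta$ equal to $1$ on $B(0,2r)$ and to $0$ outside $B(0,3r)$. By \eqref{eq:res},
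\[
\sum(\dd(\eta v))^2=-L^{-2}\sum_x\eta^2v\,\phi_{j,x}+\sum v(x)v(y)(\dd\eta)^2 .
\]
At the vertices involved, $|v(x)|\le3r+\Lambda_x+|\phi_x|$. Altogether,
\[
|\mathcal J_r[\phi]|\le CS_r\big[\Lambda^{d+6}(1+|\phi/L|^2)\big],
\]
which is bounded in $L^8$. This proves \eqref{eq:J}.

\medskip\noindent\emph{Step 4: transfer to the sample.}
Let $\epsilon'>0$. Bounded functions that depend on a bounded window are dense in $\mathcal A$. By \eqref{eq:smalldiv}--\eqref{eq:Jcont}, we can therefore choose first $L$, and then such a function $\chi$, so that
\[
L\|b+\Delta\chi\|_4\le\epsilon',\qquad\|\mathcal J_r[\chi]-\sigma_*I_d\|_4\le\epsilon',\qquad[y_j+\dd\chi_j-\Phi_j]\le\epsilon'
\]
for all $j$ and all $r\in[LN^{1/d},L(2N)^{1/d}]$.

Divide $2Q$ into equal cubes of side comparable to $\sqrt\ell$. On each of them, let $\delta(\cdot)$ be the value of $(nf)^{-1/d}$ at the center. Put
\[
\psi_n(x)=x+\delta(x)\,\chi\big((\XX_n-x)/\delta(x)\big)\quad\text{for }x\in2Q,
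\]
and $\psi_n(x)=x$ elsewhere.

Except for $p\in Q$ in a set of volume $o(1)$, $\delta$ is constant on $B(p,\ell^{3/4})$. On any fixed ball, $(\XX_n-p)/\delta(p)$ converges in total variation to $\mathcal P$, uniformly in $p$: the number of points is binomial with converging mean, and their density converges uniformly to a constant. Given $X_1=p$, the limit is the Palm version. Given $X_1=p$ and $X_2=p'\ne p$, the two limits are independent.

Let $\varkappa=n^{1-2/d}/(n^2h^{d+2})$, which is constant, and let $\sigma=\varkappa\sigma_*$. By locality and the scale invariance of the graph, the quantities \eqref{eq:three} at $p$ can be coupled, up to $o_\PP(1)$, with
\[
\frac{\ell\,\delta(p)}{nh^{d+2}}\,\xi(p)\cdot(b+\Delta\chi),\qquad
\varkappa f(p)^\alpha\mathcal J_{L\ell/\delta(p)}[\chi]\,\xi(p),
\]
and $\frac\varkappa2f(p)^\alpha\sum_{y\sim0}(\xi(p)\cdot(y+\dd\chi))^2$. The first prefactor is bounded independently of $L$. For $\epsilon'$ small, Markov's inequality gives the first two bounds of \eqref{eq:coord}. By the asymptotic independence of two points, the variance of $\|\Theta_n\|^21_{\mathcal G_n}$ tends to $0$, which gives the third.

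By (P2) and \eqref{eq:W}, for $X_1\in Q$ the event that $X_1$ is discarded differs from the event that its component lies in $B(X_1,r\delta(X_1))$ by a probability that tends to $0$ as $n\to\infty$ and then $r\to\infty$. The same two-point argument gives \eqref{eq:lln}, where $\varrho$ is the Palm probability that the component of the origin is infinite. We have $\varrho>0$ because $\PP(z\in\II)\ge1/2$.

It remains to show that $\sigma>0$. For $\varphi\in C_c^\infty(Q)$, let $\Psi_n(x)=\varphi(x)+\nabla\varphi(x)\cdot(\psi_n(x)-x)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\dd\Psi_n=\tfrac12(\nabla\varphi(x)+\nabla\varphi(y))\cdot\dd\psi_n+O\big(|y-x|^2+M\ell|y-x|\big).
\end{equation}
Under \eqref{eq:B}, the remainder has norm $O(\ell)$ by (P1), and $\bar\Psi_n\to\varphi$ uniformly. Suppose $\sigma=0$, and take $\xi=\nabla\varphi\not\equiv0$. Fix $B$ so that \eqref{eq:B} has probability at least $1/2$ for large $n$. Lemma~\ref{lem:coarse}(a) and \eqref{eq:coord} then give $\|\varphi\|_q\le C\sqrt\epsilon$ for every small $\epsilon$, which is impossible.
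\end{proof}

\subsection{Weak-Convergence}

We set $\lambda=\varrho/(2\sigma)$, and first remove the randomness. For each admissible $Q$, fix a countable uniformly dense family of functions $\zeta\in C_c(Q)$, and a countable $C^1$-dense family of non-negative $\varphi\in C_c^\infty(\frac12Q)$. Fix also a countable uniformly dense family of fields $\xi\in C_c(Q,\RR^d)$ that contains the fields $g(f)^2\nabla\varphi$.

Call a deterministic sequence of outcomes, indexed by a subsequence of values of $n$, \emph{tame} if for each admissible $Q$:
\begin{itemize}
\item $\|W\|_s$ is bounded and $\max_{\XX_n\cap2Q}|\hat f-f|\to0$;
\item the convergence \eqref{eq:lln} holds for each chosen $\zeta$, and hence for all $\zeta\in C_c(Q)$;
\item for each chosen $\xi$ and arbitrarily small $\epsilon$, there are $L,M,\psi_n$ for which \eqref{eq:coord} holds for all large $n$.
\end{itemize}
Suppose some events have probability at least $\delta>0$ along a subsequence. Then we can pick an outcome in each so as to form a tame sequence. Indeed, tameness follows from countably many requirements. By (H2), Lemma~\ref{lem:geo} and Proposition~\ref{prop:coord}, their constants can be chosen so that the $j$-th fails with probability at most $2^{-j-1}\delta$ for $n\ge n_j$. For each $n$, pick an outcome meeting all requirements with $n_j\le n$.

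It therefore suffices to prove Theorems~\ref{thm:main} and~\ref{thm:paths} along a tame sequence, which we now fix. For functions $v_n$ on $V_n$, put
\[
v^*(x)=\sup\{\limsup v_n(x_n):x_n\in V_n,\ x_n\to x\}.
\]

\begin{proposition}\label{prop:sub}
Let $O\subset\Omega$ be open and $F:O\to[0,1]$ continuous. Let $v_n:V_n\to[0,1]$ satisfy $\LL_nv_n\ge v_n-F$ on $V_n\cap O$. After passing to a subsequence, $v^*\in H^1_{\rm loc}(O)$, $\LL v^*\ge v^*-F$ weakly in $O$, and $v^*$ equals its essential upper limit at every point of $O$.
\end{proposition}

\begin{proof}
Let $Q\subset O$ be admissible, and let $\eta\in C_c^\infty(Q)$ satisfy $0\le\eta\le1$ and $\eta=1$ on $\frac12Q$. Put $u_n=\eta v_n$. By Lemma~\ref{lem:coarse}(d), $\|\dd u_n\|\le C$. By Lemma~\ref{lem:coarse}(a), along a subsequence, $Iu_n\to u$ weakly in $W^{1,3/2}$ and $\bar u_n\to u$ in $L^1$. A diagonal extraction achieves this for all such $Q$ at once.

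\medskip\noindent\emph{The limit equation.}
Let $\xi$ be a chosen field, and write $\tilde u_n=\theta_{L\ell}*Iu_n$. Summation by parts and \eqref{eq:flux} give
\[
\langle\dd u_n,\Theta_n\rangle=-\frac1n\sum_x(u_n-\tilde u_n)\dv\Theta_n+\int\nabla Iu_n\cdot J_{L\ell}[\Theta_n].
\]
By Lemma~\ref{lem:coarse}(a),(b), H\"older's inequality and \eqref{eq:coord},
\begin{equation}\label{eq:key}
\limsup_n\Big|\langle\dd u_n,\Theta_n\rangle-\sigma\int f^\alpha\,\xi\cdot\nabla u\Big|\le C\epsilon,
\end{equation}
where $C$ does not depend on $\epsilon$, $L$ or $M$. Using the last bound of \eqref{eq:coord} and letting $\epsilon\to0$, we get $|\int f^\alpha\xi\cdot\nabla u|\le C\|\xi\|_2$. Hence $u\in H^1(Q)$.

Next take a chosen $\varphi\ge0$ and $\xi=g(f)^2\nabla\varphi$. Let $\varphi_0\in C_c^\infty(\frac12Q)$ be non-negative and equal to $1$ on the support of $\varphi$. With $\Psi_n$ as in \eqref{eq:taylor}, the function $\Psi_n'=\Psi_n+M\ell\|\nabla\varphi\|_\infty\varphi_0$ is non-negative and tends uniformly to $\varphi$. Testing the inequality for $v_n$ against $\nu\Psi_n'$ gives
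\[
-\lambda\langle\dd u_n,\gamma\,\dd\Psi_n'\rangle\ge\frac1n\sum_{x\in V_n}\nu\,(u_n-F)\Psi_n' .
\]
By \eqref{eq:taylor}, (P1) and the convergence of $\hat f$, we have $\|\gamma\,\dd\Psi_n'-\Theta_n\|\to0$. The right side tends to $\varrho\int a(u-F)\varphi$. To see this, replace $u_n$ by $\theta_r*Iu_n$ for a small fixed $r$, at a cost $O(r)$ by Lemma~\ref{lem:coarse}(b). This function converges uniformly to $\theta_r*u$, so \eqref{eq:lln} applies, and we then let $r\to0$. Using \eqref{eq:key} with $\epsilon\to0$, we obtain
\[
-\frac12\int a\,\nabla u\cdot\nabla\varphi\ge\int a\,(u-F)\varphi .
\]
So $\LL u\ge u-F$ weakly in $\frac12Q$.

\medskip\noindent\emph{From averages to vertices.}
We claim that, for every $x_0\in\frac12Q$,
\begin{equation}\label{eq:point}
v^*(x_0)=\operatorname*{ess\,lim\,sup}_{x\to x_0}u(x).
\end{equation}
The inequality $\ge$ holds because $\bar u_n(z)$ is an average of values of $u_n$ at retained points within $C\ell^{3/4}$ of $z$.

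For the converse, let $t$ exceed the right side. Choose $r,\delta>0$ such that $B(x_0,3r)\subset\frac12Q$ and $u\le t-2\delta$ almost everywhere on this ball. Put $t_j=t-2^{-j}\delta$ and $B_j=B(x_0,(1+2^{-j})r)$. Let $A_j$ be the total volume of the cells containing a point of $V_n\cap B_j$ where $v_n>t_j$. Since $\bar u_n\to u$ and $\ell E\to0$ in $L^1$, Lemma~\ref{lem:coarse}(c) shows that $A_0\to0$ as $n\to\infty$.

Suppose $2^{-j}\ge\ell^{1/2}$. Let $\eta_j$ be a $C2^j$-Lipschitz cutoff that vanishes outside $B_j$ and equals $1$ on the ball halfway between $B_{j+1}$ and $B_j$. Put $w=\eta_j(v_n-t_j)_+$. We have $\LL_n(v_n-t_j)_+\ge-1$ in $Q$, so Lemma~\ref{lem:coarse}(d) gives
\[
\|\dd w\|^2\le C4^jA_j^{1-1/(2d)} .
\]
Edges have length $O(\ell^{3/4})$, so $\LL_nw\ge-1$ on $B_{j+1}$. By Lemma~\ref{lem:coarse}(c) applied to $w$, we have $\bar w+C\ell E\ge2^{-j-2}\delta$ on each cell counted in $A_{j+1}$. Lemma~\ref{lem:coarse}(a) then gives $2^{-j}A_{j+1}^{1/q}\le C\|\dd w\|$. Therefore
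\[
A_{j+1}\le C^{j+1}A_j^{\,\rho},\qquad\rho=\frac{2d-1}{2d-2}>1 .
\]
By induction, $A_j\le(C'A_0)^{\rho^j}$. At the last allowed index, $\rho^j\ge c\ell^{-c}$. For large $n$ we have $C'A_0\le1/2$, so this $A_j$ is smaller than the volume $\ell^d$ of one cell, and must vanish. Thus $v_n\le t$ on $V_n\cap B(x_0,r)$, which proves \eqref{eq:point}.

By \eqref{eq:usc} and \eqref{eq:point}, $v^*=u$ almost everywhere in $\frac12Q$. The conclusions are local and the cubes $\frac12Q$ cover $O$, so the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
We check the hypothesis of Proposition~\ref{prop:EK}. Let $D$, $F$, $u_n$ be as there, and let $u=(1-\LL)^{-1}F$. Extend $F$ and $u$ by zero. It suffices to prove uniform convergence along a further subsequence of any subsequence.

We have $0\le u_n\le1$ and $\LL_nu_n\ge u_n-F$ on all of $V_n$. Apply Proposition~\ref{prop:sub} with $O=\Omega$. The subsolution $u^*$ vanishes outside $\bar D$, so it belongs to $H_0^1(D)$. The weak maximum principle gives $u^*\le u$ almost everywhere. Since $u$ is continuous and $u^*$ equals its essential upper limit, the inequality holds everywhere.

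Next apply Proposition~\ref{prop:sub} in $D$ to $v_n=1-u_n$ and $1-F$. For $\epsilon>0$, the function $(v^*-(1-u)-\epsilon)_+$ has compact support in $D$, because $v^*\le1$ and $u\in C_0(D)$. Using it as a test function shows that it vanishes. Hence $v^*\le1-u$ everywhere in $D$.

Together with $u_n\ge0$, these bounds give $u_n(x_n)\to u(x)$ whenever $x_n\to x\in\bar D$. This is the required uniform convergence. We have proved, without using non-explosion:
\begin{equation}\label{eq:killed}
\parbox{0.82\linewidth}{if $x_n\to x\in D$, then $M^{x_n,n}$ killed on leaving $D$ converges weakly to the killed process $Y$ started at $x$.}
\end{equation}
If $Y$ does not explode, then for any $t$ it stays in a large enough $D$ up to time $t$ with probability close to $1$. So $M^{x_n,n}$ converges weakly to $Y$ started at $x$. By the Feller property of the killed process, so does $Y$ started at $x_n$. Since $U$ is compact, this proves the theorem.
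\end{proof}

\subsection{Proof of Theorem 1}

We first show that the computed cores are correct, still along a tame sequence.

\begin{lemma}\label{lem:cores}
Let $A\subset O_i$ and $A'\subset\Omega\setminus\bigcup_{j\ne i}\tilde\cc_j$ be compact. For large $n$, the cores $\cc_1,\dots,\cc_K$ are distinct, $V_n\cap A\subset\cc_i$, and no core other than $\cc_i$ meets $A'$.
\end{lemma}

\begin{proof}
Let $x_n\in V_n$ converge to $x\in\Omega$, and let $t>0$. We use two facts.

(i) \emph{$\cc_n(x_n,t)$ eventually contains all retained points of any compact subset of $O(x,t)$.} Indeed, if retained points $y_n$ converge to $y\in O(x,t)$, join $x$ to $y$ by a polygonal line in $O(x,t)$. By (P3), $x_n$ and $y_n$ are joined in $\bar G$ within distance $o(1)$ of this line, where $\hat f>e^{-t}\hat f(x_n)$ for large $n$.

(ii) \emph{$\cc_n(x_n,t)$ eventually lies in any neighborhood of $C(x,t)$.} The set $C(x,t)$ is a component of the compact set $\{f\ge e^{-t}f(x)\}$. It therefore has arbitrarily small open neighborhoods whose boundary misses this compact set. By (P1), edges meeting such a boundary have length $o(1)$, so $\hat f<e^{-t}\hat f(x_n)$ at their endpoints for large $n$.

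Since $f=e^{-\tau}f(v_i)$ on the boundary of $C(v_i,\tau)$, (H4) provides a compact neighborhood of $C(v_i,\tau)$ in $\Omega$ on which $v_i$ is the only maximizer of $f$. Let $p_{n,i}$ maximize $\hat f$ among the retained points of this neighborhood. Then $p_{n,i}\to v_i$, and $p_{n,i}$ is a peak by (ii).

Conversely, let peaks $p_n$ converge to $p\in\Omega$ along a subsequence. By (i), $p$ maximizes $f$ on $O(p,\tau)$, so $p=v_j$ for some $j$. By (i) again, each of $p_n$ and $p_{n,j}$ lies in the set on which the other is maximal, so they eventually coincide. In particular $\cc_j=\cc_n(p_{n,j},\tau/2)$.

Finally, suppose that the core of a peak $p_n$ contains a point $x_n\to x\in\Omega$. Since $\hat f(p_n)\ge\hat f(x_n)$, we have $p_n\in\cc_n(x_n,\tau/2)$. By (ii), $p_n$ stays in a compact subset of $\Omega$, so it is eventually one of the $p_{n,j}$. The lemma now follows from (i) and (ii) applied to the $p_{n,j}$ with $t=\tau/2$.
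\end{proof}

Let $x_n\in U$ converge to $x$. For a smooth bounded open set $D\ni x$ with $\bar D\subset\Omega$, consider the event that, for some $t$,
\[
Y_t\in O_i\qquad\text{and}\qquad Y_{[0,t]}\subset D\setminus\bigcup_{j\ne i}\tilde\cc_j .
\]
By (H5), its probability increases to $\tilde\mu_i(x)$ as $D$ exhausts $\Omega$. By \eqref{eq:killed} and Skorokhod's representation theorem, we may couple the killed processes so that they converge almost surely, locally uniformly in time. On the event above, Lemma~\ref{lem:cores} shows that for large $n$ the walk is in $\cc_i$ at time $t$ and has met no other core. By Fatou's lemma,
\[
\liminf_n\mu_i(x_n)\ge\tilde\mu_i(x)\qquad\text{for every }i\le K .
\]
Since $\sum_i\mu_i\le1=\sum_i\tilde\mu_i$, it follows that $\mu_i(x_n)\to\tilde\mu_i(x)$. The same argument, with the diffusion started at $x_n$ in place of the walk, gives $\tilde\mu_i(x_n)\to\tilde\mu_i(x)$. Since $U$ is compact, the convergence is uniform on $U$. \qed

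\subsection{Proof of Proposition 3}

Let $S=\{f\le1/(2\omega_dB)\}$. The expected number of self-avoiding paths of $G$ with $m$ edges and all vertices in $S$ is at most
\[
n\Big(\frac{n\omega_dh^d}{2\omega_dB}\Big)^m\le n2^{-m}.
\]
With probability tending to $1$, there is no such path for $m=\lceil2\log_2n\rceil$. Note that $mh=O(n^{-1/d}\log n)$.

By (H1), $f$ takes all small positive values. So the interior of $S\cap\Omega$ contains a closed ball $U$ that misses the $\tilde\cc_i$. For large $n$, a path of $m$ edges starting in $U$ stays in $S$. Hence every component with a vertex in $U$ has diameter at most $2mh$.

After a large enough dilation, $S=\RR^d$, and this bound holds for every component. By Chernoff's inequality and a union bound, with probability tending to $1$ every ball of radius $2mh$ around a data point contains $O(\log^dn)$ data points. All components are then discarded. \qed

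\section{Conclusion}

Fuzzy mode-seeking converges uniformly on graphs that are far too sparse for the graph Laplacian to be pointwise consistent. For kernel graphs with $h\to0$, the exact requirement is that the average degree tends to infinity. For Delaunay and nearest neighbor graphs, a number of edges proportional to $n$ is enough.

Two questions remain open. Our results are qualitative, and a rate would require quantitative assumptions on the density, its tails and its estimator. Also, the constant $k_0(d)$ given by the proof is large, and we do not know whether it can be lowered to the percolation threshold of the nearest neighbor graph.

\end{document}
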